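\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\d{\mathrm d}\def\H{\mathrm H}\def\X{\mathcal X}\def\F{\mathcal F}
\def\D{\mathscr D}\def\V{\mathscr V}\def\A{\mathscr A}
\def\<{\langle}\def\>{\rangle}\def\vv{\varepsilon}

\title{\bf Talagrand-Type Transportation Cost Inequalities for Neutral Functional SDEs with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider neutral functional SDEs with jumps which have a contractive neutral term, a one-sided Lipschitz drift and Lipschitz noise coefficients with bounded covariance. The laws of the solutions satisfy Talagrand's quadratic-linear transportation cost inequality under the uniform metric, uniformly in the initial segment, if and only if the jump measures satisfy a uniform Hardy inequality. The same condition is equivalent to dimension-free concentration. When it holds, the cost improves to $r\log(1+r)$ for bounded jumps, and the constant is independent of the time horizon for dissipative equations. If in addition the damping is at least quadratic, then $T_2$ itself holds under the $L^2$-metric.
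\end{abstract}

\section{Introduction}

Consider a measurable space $E$ with a jointly measurable metric $\d$. For a nondecreasing function $\alpha:\R_+\to\R_+$, the cost of transporting a probability measure $\mu'$ to another one $\mu$ is
$$\mathcal T_\alpha(\mu',\mu):=\inf_{\pi\in\mathscr C(\mu',\mu)}\int_{E\times E}\alpha(\d(x,y))\,\pi(\d x,\d y),$$
where $\mathscr C(\mu',\mu)$ is the set of couplings. The relative entropy $\H(\mu'|\mu)$ equals $\int\log\frac{\d\mu'}{\d\mu}\d\mu'$ if $\mu'\ll\mu$, and $+\infty$ if not. We write $\mu\in T_\alpha(C)$ for the transportation cost inequality (TCI)
$$\mathcal T_\alpha(\mu',\mu)\le 2C\,\H(\mu'|\mu)\quad\text{for all }\mu'.$$
The choice $\alpha(r)=r^2$ gives the inequality $T_2(C)$. We shall also use
$$\alpha_0(r):=\begin{cases}r^2,&r\le1,\\ 2r-1,&r\ge1,\end{cases}\qquad\qquad \alpha_1(r):=r\log(1+r).$$
Talagrand \cite{T96} proved $T_2$ for the Gaussian law and $T_{\alpha_0}$ for the exponential law. Both inequalities tensorize, and so they yield concentration for $\mu^{\otimes k}$ in the $\ell^2$-product metric with constants independent of $k$. This is what separates them from the $W_1H$ inequalities $\alpha(W_1)\le2C\H$, in which the cost is applied only to the $L^1$-Wasserstein distance $W_1$.

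For Brownian noise, $T_2$ on path space is well developed. Djellout, Guillin and Wu \cite{DGW} treat the $L^2$-metric. Wu and Zhang \cite{WZ}, \"Ust\"unel \cite{U} and Pal \cite{P} treat uniform metrics, and Bayraktar and Lim \cite{BLim} treat adapted distances. Our starting point is the work of Bao and Yuan \cite{BY} on neutral functional equations; see also Bao, Wang and Yuan \cite{BWY}. The common tool is the Girsanov coupling of \cite{FU,DGW}.

With jumps, even the Poincar\'e inequality can fail \cite[Example 1.1]{W10}, and the Girsanov coupling has been regarded as unavailable \cite[Remark 2.3]{W10}, \cite[Remark 3.3]{BY}. Work on jump SDEs has therefore turned to $W_1H$ inequalities and Malliavin calculus; see Wu \cite{W10}, Ma \cite{Ma}, Shao and Yuan \cite{SY} and Majka \cite{Maj}. On configuration spaces, Gozlan, Herry and Peccati \cite{GHP} prove a Marton-type inequality for Poisson processes, and a Talagrand inequality between point processes whose numbers of points have the same law. Talagrand inequalities for non-local transport distances are found in \cite{DHS,EHS}. These results do not say which jump equations satisfy a TCI with locally quadratic cost under the uniform metric.

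We answer this question for neutral functional SDEs with state-dependent jumps, under the jump versions (H1)--(H4) of the assumptions in \cite[Theorem 2.3]{BY}. Let $K_\xi$ be the intensity of the jumps produced by the noise when the current segment is $\xi$. Our main result, Theorem \ref{main}, states that $T_{\alpha_0}$ holds under the uniform metric, with one constant for all initial segments, \emph{if and only if} there is $c<\infty$ such that
\begin{equation}\label{hardy0}
\int f^2\,\d K_\xi\le c\int|\nabla f|^2\,\d K_\xi
\end{equation}
for all $\xi$ and all $f\in C_b^1$ vanishing near the origin. If this Hardy inequality fails for $K_\xi$, the solution starting from $\xi$ has no dimension-free concentration. The criterion is explicit in dimension one. It holds for tempered stable and gamma noise and fails for Poisson noise. For compound Poisson noise with standard Gaussian jumps, it holds in dimension one and fails in every higher dimension.

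The proof makes the Girsanov argument work with jumps. A change of measure changes the jump intensity. We restore the original intensity at each instant by optimally transporting the jump \emph{sizes}, with mass created or removed at the origin. Transport with such a reservoir is due to Figalli and Gigli \cite{FG}, and optimal couplings of L\'evy measures appear in Kolokoltsov \cite{Kol} and in Guillen, Mou and \'Swi\k{e}ch \cite{GMS}. To bound the cost by the entropy, we adapt the arguments of Bobkov and Ledoux \cite{BL} and of Bobkov, Gentil and Ledoux \cite{BGL} to infinite measures. The converse combines a small-time expansion with the central limit argument of \cite{G09,GRS}.

Section 2 proves the criterion and treats other costs, among them $\alpha_1$ for bounded jumps. Section 3 concerns dissipative equations satisfying \eqref{hardy0}. There we obtain constants independent of the time horizon and, when the damping is at least quadratic, $T_2$ under the $L^2$-metric.

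\section{TCIs for Neutral Functional SDEs with Jumps}

Fix $\tau,T>0$. Let $\D$ and $\X$ be the spaces of c\`adl\`ag $\R^n$-valued functions on $[-\tau,0]$ and $[0,T]$, with the $\sigma$-algebras generated by the coordinates. Write $\|\cdot\|_\infty$ for the uniform norm on $\D$, and
$$\d_\infty(x,y):=\sup_{0\le t\le T}|x(t)-y(t)|,\qquad x,y\in\X.$$
The segment of a path is $X_t(\theta):=X(t+\theta)$, $\theta\in[-\tau,0]$, and $X_{t-}$ is this segment with its value at $0$ replaced by $X(t-)$. In proofs, the constant $C$ may change from line to line.

Let $W$ be an $m$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with intensity $\d t\,\nu(\d u)$, where $\nu$ is a $\sigma$-finite measure on a Polish space $U$, and let $\tilde N$ be the compensated measure. Put $D(\xi):=\xi(0)-G(\xi)$ and consider
\begin{equation}\label{sde}
\d D(X_t)=b(X_t)\d t+\sigma(X_t)\d W(t)+\int_Ug(X_{t-},u)\tilde N(\d t,\d u),\qquad X_0=\xi\in\D.
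\end{equation}
Here $G,b:\D\to\R^n$, $\sigma:\D\to\R^{n\times m}$ and $g:\D\times U\to\R^n$ are measurable. Set
$$\Sigma(\xi,\eta):=\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2+\int_U|g(\xi,u)-g(\eta,u)|^2\nu(\d u).$$
We assume that there are $\kappa\in(0,1)$ and $\lambda,v>0$ such that, for all $\xi,\eta\in\D$:
\begin{enumerate}
\item[(H1)] $G(0)=0$ and $|G(\xi)-G(\eta)|\le\kappa\|\xi-\eta\|_\infty$.
\item[(H2)] $b$ is Lipschitz on bounded sets, $\Sigma(\xi,\eta)\le\lambda\|\xi-\eta\|_\infty^2$, and
$$2\<D(\xi)-D(\eta),b(\xi)-b(\eta)\>\le\lambda\|\xi-\eta\|_\infty^2.$$
\item[(H3)] $|\sigma(\xi)^*y|^2+\int_U\<g(\xi,u),y\>^2\nu(\d u)\le v|y|^2$ for $y\in\R^n$.
\item[(H4)] For every c\`adl\`ag path $x$, the map $t\mapsto G(x_t)$ is c\`adl\`ag and the map $t\mapsto g(x_t,\cdot)$ is right-continuous in $L^2(\nu)$.
\end{enumerate}

\begin{rem}
(H4) holds if $G$ and $\xi\mapsto g(\xi,\cdot)\in L^2(\nu)$ are Lipschitz with respect to the $L^2$-seminorm of a finite measure on $[-\tau,0]$. This covers discrete and distributed delays.

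By (H1), (H4) and the contraction principle, for c\`adl\`ag $y$ with $y(0)=D(\xi)$ the equation $D(x_t)=y(t)$, $x_0=\xi$, has a unique c\`adl\`ag solution. The map $y\mapsto x$ is non-anticipating and $(1-\kappa)^{-1}$-Lipschitz. Thus \eqref{sde} is a functional SDE for $D(X_t)$ with locally Lipschitz coefficients. Picard iteration, localization and (H2) with $\eta=0$ give a unique strong solution, which is unique in law and satisfies $\E\sup_{t\le T}|X(t)|^2<\infty$. The same is true for a square-integrable random initial segment. We denote the law of the solution on $\X$ by $\P_\xi$.
\end{rem}

Let $\A$ be the class of convex functions $\alpha:\R_+\to\R_+$ such that $\alpha(0)=0$, $r\mapsto\alpha(\sqrt r)$ is concave, and $\alpha(r)/r^2\to1$ as $r\to0$. It contains $\alpha_0$, $\alpha_1$ and $r^2$. For $\alpha\in\A$ and $0\le\vv\le1\le L$, we use without comment that
\begin{gather*}
\alpha(r)\le r^2,\qquad\alpha(\vv r)\le\vv\alpha(r),\qquad\alpha(Lr)\le L^2\alpha(r),\\
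\alpha(r+s)\le2\alpha(r)+2\alpha(s),\qquad \alpha\Big(\big(\textstyle\sum_ir_i^2\big)^{1/2}\Big)\le\sum_i\alpha(r_i).
\end{gather*}

The \emph{jump measure} $K_\xi$ is the image of $\nu$ under $g(\xi,\cdot)$, restricted to $\R^n\setminus\{0\}$. Let $\V$ be the set of bounded continuous functions on $\R^n$ which vanish near $0$. For a measure $K$ on $\R^n\setminus\{0\}$ with finite second moment, we consider three conditions. The first is the Hardy inequality
\begin{equation}\label{hardy}
\int f^2\d K\le c\int|\nabla f|^2\d K,\qquad f\in\V\cap C_b^1.
\end{equation}
By cut-off and mollification, it suffices to check it on $C_c^\infty(\R^n\setminus\{0\})$. The other two involve a cost $\alpha\in\A$ and a constant $a>0$:
\begin{equation}\label{infconv}
\int(e^\varphi-1)\d K\le\int\psi\,\d K\quad\text{if }\varphi,\psi\in\V\text{ and }\varphi(z)-\psi(z')\le\frac{\alpha(|z-z'|)}a\text{ for all }z,z',
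\end{equation}
\begin{equation}\label{cramer}
\frac{\alpha(|x|)}a\le\sup_{y\in\R^n}\{\<x,y\>-\Lambda(y)\}\ \text{ for all }x,\qquad\Lambda(y):=\int(e^{\<y,z\>}-1-\<y,z\>)K(\d z).
\end{equation}

\begin{lem}\label{L1}
Let $K$ satisfy \eqref{hardy} and $\int\<y,z\>^2K(\d z)\le v|y|^2$ for all $y$. Then \eqref{infconv} and \eqref{cramer} hold with $\alpha=\alpha_0$ and $a=8\max\{1,c,v\}$. If moreover $K$ is carried by $\{|z|\le R\}$, they hold with $\alpha=\alpha_1$ and a constant $a$ depending only on $c,v,R$.
\end{lem}

\begin{proof}
({\bf1}) We prove \eqref{infconv} with the cost $2\alpha_0(r/(4\sqrt c))$, which dominates $\alpha_0(r)/a$. By scaling we may take $c=1$. Define the $C^1$ function
$$\Psi(s):=\mathrm{sgn}(s)\,(se^s-e^s+1)^{1/2}.$$
Then $\Psi^2=e^sj$ and $(\Psi')^2=e^ss^2/(4j)$, where $j=j(s):=s-1+e^{-s}$. For $s\le0$ we have $s^2\le2j$. For $s\ge0$, comparing derivatives gives $(s-j)^2=(1-e^{-s})^2\le2j$. In both cases $s^2\le4j+2j^2$, that is, $(\Psi')^2\le e^s+\Psi^2/2$. Applying \eqref{hardy} to $\Psi(w)$, we obtain
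\begin{equation}\label{mlsi}
\int\Psi(w)^2\d K\le2\int e^w|\nabla w|^2\d K,\qquad w\in\V\cap C^1_b,\quad|\nabla w|\le1.
\end{equation}

Let $\varphi,\psi\in\V$ satisfy $\varphi(z)-\psi(z')\le2\alpha_0(|z-z'|/4)$. Put
$$f_0(z):=\inf_y\{\psi(y)+|z-y|\},\qquad f_t(z):=\inf_y\Big\{f_0(y)+\frac{|z-y|^2}{8t}\Big\},\quad0<t\le1.$$
Since $2\alpha_0(r/4)=\inf_{0\le s\le r}\{r-s+s^2/8\}$, we have $\varphi\le f_1\le f_t\le f_0\le\psi$. Hence all $f_t$ vanish on one ball around $0$, and $K$ is finite outside every such ball. The Hopf--Lax function $f_t(z)$ is Lipschitz in $(t,z)$, is $1$-Lipschitz in $z$, and solves $\partial_tf_t+2|\nabla f_t|^2=0$ almost everywhere \cite[Section 3.3]{Ev}.

Let $w_t$ be the convolution of $f_t$ with a mollifier of small support. Then $w_t\in\V\cap C_b^1$ and $|\nabla w_t|\le1$. By Jensen's inequality, for every $z$ we have $\partial_tw_t\le-2|\nabla w_t|^2$ for almost all $t$. So \eqref{mlsi}, applied to $tw_t$, gives for almost all $t$
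$$\frac{\d}{\d t}\int\frac{e^{tw_t}-1}t\,\d K\le\frac1{t^2}\int\Psi(tw_t)^2\d K-2\int e^{tw_t}|\nabla w_t|^2\d K\le0.$$
Therefore $\int(e^{w_1}-1)\d K\le\int w_0\,\d K$. Removing the mollifier yields $\int(e^\varphi-1)\d K\le\int\psi\,\d K$.

({\bf2}) We return to a general $c$ and prove \eqref{cramer}. Let $|y|\le c^{-1/2}$ and $s(z):=|\<y,z\>|/2$. Take a bounded $C^1$ function $p$ on $\R_+$ which vanishes near $0$ and satisfies $0\le p'\le1$. The function $f:=e^{p(s)}-1-p(s)$ has $|\nabla f|\le|y|(f+s)/2$. Hence \eqref{hardy} gives $\|f\|_{L^2(K)}\le\|s\|_{L^2(K)}$. Letting $p$ tend to the identity, we get $\|e^s-1\|_{L^2(K)}\le2\|s\|_{L^2(K)}$. As $e^{2s}-1-2s\le2(e^s-1)^2$, it follows that $\Lambda(y)\le2v|y|^2$. Now use $\alpha_0(r)=\sup_{0\le l\le2}(lr-l^2/4)$ and take $y=lx/(a|x|)$ to obtain \eqref{cramer}.

({\bf3}) Let $K$ be carried by $\{|z|\le R\}$. Composing $\varphi$ and $\psi$ with the projection onto this ball does not change their integrals. Since $\alpha_1(r\wedge2R)\le(1\vee4R^2)\alpha_0(r)$, condition \eqref{infconv} passes from $\alpha_0$ to $\alpha_1$. Finally, $\Lambda(y)\le vR^{-2}(e^{R|y|}-1-R|y|)$. By Bennett's computation, the supremum in \eqref{cramer} is then at least $\frac{|x|}{2R}\log(1+R|x|/v)$, which is at least $\alpha_1(|x|)/(2(R\vee v))$.
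\end{proof}

The next lemma is the Girsanov coupling with jumps. After a change of measure, the solution still solves \eqref{sde}, for a new noise with the original law, up to an error controlled by the entropy.

\begin{lem}\label{L2}
Assume {\rm(H1)--(H4)}. Let $\alpha\in\A$, and let all $K_\eta$, $\eta\in\D$, satisfy \eqref{infconv} and \eqref{cramer} with the same $a$. Let $\Q=F\P_\xi$ be a probability measure with $F$ and $1/F$ bounded, and let $\delta>0$. Then there is a filtered probability space carrying a Brownian motion $W'$, an independent Poisson random measure $N'$ with intensity $\d t\,\nu(\d u)$, and a process $X$ with law $\Q$ and $X_0=\xi$, such that on $[0,T]$
\begin{equation}\label{pert}
\d D(X_t)=b(X_t)\d t+\sigma(X_t)\d W'(t)+\int_Ug(X_{t-},u)\tilde N'(\d t,\d u)+q(t)\d t+\d J(t).
\end{equation}
Here $q$ is predictable, $J$ is a purely discontinuous square-integrable martingale starting from $0$, and
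\begin{equation}\label{budget}
\E\Big(\int_0^T\alpha(|q(t)|)\d t+\sum_{0<t\le T}\alpha(|\Delta J(t)|)\Big)\le4(a+v)\H(\Q|\P_\xi)+\delta.
\end{equation}
\end{lem}

\begin{proof}
({\bf1}) \emph{Change of measure.} Under $\P$, take $W$ and two Poisson random measures $N_1,N_2$ on $(0,T]\times U\times[0,1]$ with intensity $\d t\,\nu(\d u)\d y$, all independent, with their usual filtration $(\F_t)$. Let $N$ be $N_1$ with the label $y$ erased, and let $X$ solve \eqref{sde}. Under $\tilde\Q:=F(X)\P$, the law of $X$ is $\Q$. In this proof, $\E$ denotes expectation under $\tilde\Q$.

By martingale representation for $(W,N)$ \cite[Theorem III.4.34]{JS}, the density process $L$ satisfies
$$\d L(t)=L(t-)\Big(\<h(t),\d W(t)\>+\int_U(\rho_t(u)-1)\tilde N(\d t,\d u)\Big)$$
for predictable $h$ and $\rho$. Since $L$ is bounded above and away from $0$, both $h$ and $\rho-1$ are square-integrable, and we may take $\rho$ positive and bounded. Put $\ell(s):=s\log s-s+1$ and $H_t:=\int_U\ell(\rho_t)\d\nu$. It\^o's formula for $L\log L$ gives
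\begin{equation}\label{ent}
\H(\Q|\P_\xi)=\E\int_0^T\Big(\frac12|h(t)|^2+H_t\Big)\d t.
\end{equation}
By Girsanov's theorem \cite[Section III.3]{JS}, $W':=W-\int_0^\cdot h\,\d t$ is a Brownian motion under $\tilde\Q$. The compensator of $N_1$ becomes $\rho_t(u)\d t\,\nu(\d u)\d y$, and that of $N_2$ is unchanged. With $\gamma_t:=g(X_{t-},\cdot)$, the additional drift of $D(X_t)$ is
$$q(t):=\sigma(X_{t-})h(t)+\int_U\gamma_t(\rho_t-1)\d\nu.$$
We shall use twice the Young inequality
\begin{equation}\label{young}
s\rho\le\ell(\rho)+e^s-1,\qquad s\in\R,\ \rho\ge0.
\end{equation}
With $s=\<y,\gamma_t\>$, it shows that the supremum in \eqref{cramer} at $x=\int\gamma_t(\rho_t-1)\d\nu$ is at most $H_t$. Hence
\begin{equation}\label{drift}
\alpha(|q(t)|)\le2v|h(t)|^2+2aH_t.
\end{equation}

({\bf2}) \emph{Transport of the marks.} Fix $\vv>0$ and $(t,\omega)$. Add to $U$ an isolated point $\dagger$, meaning ``no jump'', and set $U_\dagger:=U\cup\{\dagger\}$ and $\gamma_t(\dagger):=0$. The map $S(z):=(1-\vv/|z|)_+z$ is $1$-Lipschitz, vanishes for $|z|\le\vv$, and moves points by at most $\vv$. The set $A:=\{|\gamma_t|>\vv\}$ has finite $\nu$-measure. The measures
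$$\mu_1:=1_A\rho_t\nu+\nu(A)\delta_\dagger,\qquad\mu_2:=1_A\nu+\Big(\int_A\rho_t\d\nu\Big)\delta_\dagger$$
both have mass $\int_A(1+\rho_t)\d\nu$. Writing $\hat\gamma:=S\circ\gamma_t$, we claim that
\begin{equation}\label{marks}
\inf_{\pi\in\mathscr C(\mu_1,\mu_2)}\int\alpha(|\hat\gamma(u)-\hat\gamma(u')|)\,\pi(\d u,\d u')\le aH_t.
\end{equation}

Every coupling of the images of $\mu_1,\mu_2$ under $\hat\gamma$ lifts to a coupling of $\mu_1,\mu_2$. By Kantorovich duality \cite[Theorem 5.10]{V}, it is therefore enough to show that
$$\mathcal I:=\int\varphi(\hat\gamma)\d\mu_1-\int\psi(\hat\gamma)\d\mu_2\le H_t$$
for bounded continuous $\varphi,\psi$ with $\varphi(z)-\psi(z')\le\alpha(|z-z'|)/a$. Subtracting a constant from both functions, assume $\psi(0)=0$. Then $\varphi(0)\le0$. Define the bounded continuous functions
$$\psi_1(z):=\max\{\psi(z),-\alpha(|z|)/a\},\qquad\varphi_1(z):=\inf_{z'}\{\psi_1(z')+\alpha(|z-z'|)/a\}.$$
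They satisfy $\varphi_1(0)=\psi_1(0)=0$, $\varphi_1\ge\varphi$ and $\psi_1\le\psi-\varphi(0)$. Consequently
$$\mathcal I=\int_A\varphi(\hat\gamma)\rho_t\d\nu-\int_A(\psi(\hat\gamma)-\varphi(0))\d\nu\le\int_U\varphi_1(\hat\gamma)\rho_t\d\nu-\int_U\psi_1(\hat\gamma)\d\nu.$$
The pair $(\varphi_1\circ S,\psi_1\circ S)$ is admissible in \eqref{infconv} for $K_{X_{t-}}$. Together with \eqref{young}, this gives $\mathcal I\le H_t$ and proves \eqref{marks}.

For a continuous nonnegative cost on Polish spaces, an optimal coupling can be chosen as a measurable function of the marginals \cite[Corollary 5.22]{V}. Apply this to the normalized images of $\mu_1,\mu_2$ under $u\mapsto(u,\hat\gamma(u))\in U_\dagger\times\R^n$. We obtain a predictable kernel $\pi_t$ attaining the infimum in \eqref{marks}, with $\pi_t=0$ when $\nu(A)=0$.

({\bf3}) \emph{The new Poisson measure.} On $U_\dagger^2\setminus\{(\dagger,\dagger)\}$ put
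$$\Pi_t:=\pi_t+(1_{U\setminus A}\rho_t\nu)\otimes\delta_\dagger+\delta_\dagger\otimes(1_{U\setminus A}\nu).$$
Its marginals, restricted to $U$, are $\rho_t\nu$ and $\nu$. Disintegration and randomization of kernels \cite[Chapter 1]{Kal} provide predictable functions $\Phi_t:U\times[0,1]\to U_\dagger$ and $p_t:U\to[0,1]$ with the following properties. On $U\times U_\dagger$, the measure $\Pi_t$ is the image of $\rho_t(u)\nu(\d u)\d y$ under $(u,y)\mapsto(u,\Phi_t(u,y))$. On $\{\dagger\}\times U$, it equals $\delta_\dagger\otimes p_t\nu$.

Define a random measure $\Pi$ as follows. Each atom $(t,u,y)$ of $N_1$ gives the atom $(t,u,\Phi_t(u,y))$. Each atom $(t,u',y)$ of $N_2$ with $y<p_t(u')$ gives the atom $(t,\dagger,u')$. The $\tilde\Q$-compensator of $\Pi$ is $\Pi_t\d t$.

The atoms $(t,u)$ with $u\ne\dagger$ form $N$. Let $N'$ consist of the atoms $(t,u')$ with $u'\ne\dagger$. It has at most one atom at each time, and its compensator is the deterministic measure $\d t\,\nu(\d u')$. Hence, under $\tilde\Q$, it is an $(\F_t)$-Poisson random measure independent of $W'$ \cite[Theorem II.6.3]{IW}. Equation \eqref{pert} now holds with
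$$J(t):=\int_0^t\!\!\int(\gamma_s(u)-\gamma_s(u'))\,\big(\Pi(\d s,\d u,\d u')-\Pi_s(\d u,\d u')\d s\big).$$
This martingale is square-integrable by (H3) and the boundedness of $\rho$.

({\bf4}) \emph{The cost.} Since $|\hat\gamma-\gamma_t|\le\vv$, \eqref{marks} implies
$$\int\alpha(|\gamma_t(u)-\gamma_t(u')|)\,\d\Pi_t\le2aH_t+8\int_U(1+\rho_t)(|\gamma_t|^2\wedge\vv^2)\d\nu.$$
The left-hand side integrates in $(t,\omega)$ to $\E\sum\alpha(|\Delta J|)$. The processes $\gamma$ and $\rho$ do not depend on $\vv$. So, by dominated convergence, the last term integrates to at most $\delta$ for small $\vv$. Adding \eqref{drift} and using \eqref{ent}, we obtain \eqref{budget}.
\end{proof}

Only the $\alpha$-moments of the error are controlled, so the usual mean-square estimate cannot be applied to \eqref{pert}. We replace it by the following lemma, whose proof is in the spirit of the pathwise martingale inequalities of \cite{BS}. For a vector-valued martingale, brackets denote the sum of the brackets of the components.

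\begin{lem}\label{L3}
Let $\d M=(B+q)\d t+\d R$ in $\R^n$, where $R$ is a local martingale starting from $0$. Suppose that $2\<M,B\>\le\vartheta$ with $\vartheta\ge0$, the processes $B,q,\vartheta$ being progressive and integrable in time. There is a universal constant $C$ such that, for $\alpha\in\A$,
$$\E\alpha\Big(\sup_{s\le t}|M(s)|\Big)\le C\,\E\alpha\Big(|M(0)|+\int_0^t|q|\d s+\Big(\int_0^t\vartheta\,\d s+[R](t)\Big)^{1/2}\Big).$$
\end{lem}

\begin{proof}
For $\vv>0$ put $V:=\vv+\int_0^\cdot\vartheta\,\d s+[R]$ and $u:=(|M|^2+V)^{1/2}$. The Hessian of $u$ in $M$ is at most $u^{-1}$ times the identity. Thus It\^o's formula gives
$$u(t)\le u(0)+\int_0^t|q|\d s+\int_0^t\frac{\<M_-,\d R\>}{u_-}+\int_0^t\frac{\d V^c}u+\sum_{s\le t}j(s),$$
where $V^c$ is the continuous part of $V$ and $j:=u-u_--\<M_-,\Delta R\>/u_-$.

From $u^2=u_-^2+2\<M_-,\Delta R\>+2|\Delta R|^2$ we get $j\le|\Delta R|^2/u_-$ and $j\le3|\Delta R|$. As $\sqrt V\le u_-+|\Delta R|$, it follows that $j\le4\Delta V/\sqrt V$. Since $\int_0^t\d V/\sqrt V\le2(\sqrt{V(t)}-\sqrt\vv)$, we conclude that
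$$|M(t)|\le|M(0)|+\int_0^t|q|\d s+8\sqrt{V(t)}+\int_0^t\frac{\<M_-,\d R\>}{u_-}.$$
The last term is a real local martingale $R'$ with $[R']\le[R]$. The Burkholder--Davis--Gundy inequality for convex functions with $\alpha(2r)\le4\alpha(r)$ states that $\E\alpha(\sup|R'|)\le C\E\alpha([R']^{1/2})$ with a universal $C$; see \cite{LLP}. Apply it and let $\vv\to0$.
\end{proof}

\begin{lem}\label{L4}
Assume {\rm(H1)--(H4)} and let $\alpha\in\A$. Let $X$ satisfy \eqref{pert}, with $J$ a purely discontinuous square-integrable martingale starting from $0$. Let $Y$ solve \eqref{sde} driven by $(W',N')$, with $Y_0=X_0$. If $\E\d_\infty^2(X,Y)<\infty$, then
$$\E\alpha(\d_\infty(X,Y))\le C\,\E\Big(\int_0^T\alpha(|q(t)|)\d t+\sum_{0<t\le T}\alpha(|\Delta J(t)|)\Big),$$
where $C$ depends only on $\kappa,\lambda,T$.
\end{lem}

\begin{proof}
Denote the expectation on the right by $\mathcal E$. Put $M(t):=D(X_t)-D(Y_t)$ and $M^*(t):=\sup_{s\le t}|M(s)|$. By (H1), $\sup_{s\le t}|X(s)-Y(s)|\le M^*(t)/(1-\kappa)$. We have
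\begin{equation}\label{diff}
\d M=(b(X_t)-b(Y_t)+q)\d t+\d I+\d J,
\end{equation}
where the martingale $I$ has predictable bracket $\<I\>=\int_0^\cdot\Sigma(X_s,Y_s)\d s$. By (H2), Lemma \ref{L3} applies with $\vartheta=\lambda(1-\kappa)^{-2}(M^*)^2$, and $\<I\>\le\int_0^\cdot\vartheta\,\d s$.

Stopping when $\<I\>$ reaches $x$ shows that $\E([I](t)\wedge x)\le2\E(\<I\>(t)\wedge x)$ for $0<x\le\infty$. The concave function $\alpha(\sqrt r)$ is a mixture of the functions $r\wedge x$. Hence $\E\alpha([I]^{1/2})\le2\E\alpha(\<I\>^{1/2})$. Moreover $\alpha([J]^{1/2})\le\sum\alpha(|\Delta J|)$, and Jensen's inequality gives $\alpha(\int_0^tf\,\d s)\le(T\vee1)\int_0^t\alpha(f)\d s$ for $f\ge0$ and $t\le T$. Finally,
$$\Big(\int_0^t(M^*)^2\d s\Big)^{1/2}\le\vv M^*(t)+\frac1\vv\int_0^tM^*\d s.$$
Altogether, for $\vv\in(0,1)$,
$$\E\alpha(M^*(t))\le C\mathcal E+C\vv\,\E\alpha(M^*(t))+\frac C{\vv^2}\int_0^t\E\alpha(M^*(s))\d s.$$
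Choose $\vv$ with $C\vv\le1/2$ and apply the Gronwall inequality.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Assume {\rm(H1)--(H4)} and fix $T>0$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] There is $c$ such that every $K_\xi$, $\xi\in\D$, satisfies the Hardy inequality \eqref{hardy}.
\item[\rm(ii)] There is $C$ such that $\P_\xi\in T_{\alpha_0}(C)$ under $\d_\infty$ for every $\xi\in\D$.
\item[\rm(iii)] There is $C$ such that $\P_\xi\in T_2(C)$ under $\d_\infty\wedge1$ for every $\xi\in\D$.
\item[\rm(iv)] (Dimension-free concentration.) There is $r$ such that, for all $\xi\in\D$, all $k\ge1$ and all sets $A,B\subset\X^k$ of $\P_\xi^{\otimes k}$-measure at least $1/4$,
$$\inf_{x\in A,\,y\in B}\ \sum_{i=1}^k\d_\infty^2(x^i,y^i)\le r^2.$$
\end{enumerate}
Under {\rm(i)}, the constants $C$ and $r$ depend only on $\kappa,\lambda,v,c,T$, and not on the dimensions. If one of {\rm(ii)--(iv)} holds for a single $\xi$, then $K_\xi$ satisfies a Hardy inequality.
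\end{thm}

\begin{proof}
Refine the Skorokhod topology of $\X$ to a Polish topology with the same Borel sets, in which $x\mapsto x(t)$ is continuous for rational $t$ and for $t=T$ \cite[Theorem 13.11]{Kec}. Then $\d_\infty$ is lower semicontinuous on $\X\times\X$. We divide the proof into three steps.

({\bf1}) (i)$\Rightarrow$(ii). Let $\Q=F\P_\xi$ have finite entropy. The normalized densities $(F\vee k^{-1})\wedge k$ converge to $F$ in $L^1$, and their entropies converge by dominated convergence. The optimal cost for a nonnegative lower semicontinuous cost function is weakly lower semicontinuous. So we may assume that $F$ and $1/F$ are bounded.

By Lemma \ref{L1}, Lemma \ref{L2} applies with $\alpha=\alpha_0$. Let $Y$ solve \eqref{sde} driven by $(W',N')$, with $Y_0=\xi$. Then $(X,Y)$ is a coupling of $(\Q,\P_\xi)$, and $\E\d_\infty^2(X,Y)<\infty$ because $F$ is bounded. Lemma \ref{L4} and \eqref{budget} give
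$$\mathcal T_{\alpha_0}(\Q,\P_\xi)\le C\big(4(a+v)\H(\Q|\P_\xi)+\delta\big).$$
Letting $\delta\to0$ proves (ii).

({\bf2}) Since $(r\wedge1)^2\le\alpha_0(r)$, (ii) implies (iii). To obtain (iv) we use Marton's argument. A TCI with lower semicontinuous cost on a Polish space holds, with the same constant, for product measures and the sum of the costs \cite[Section 1]{GL}. The measure $\P_\xi^{\otimes k}$ conditioned on $A$ or on $B$ has entropy at most $\log4$. Couple each of these two measures optimally with $\P_\xi^{\otimes k}$ and glue the couplings. This produces $x\in A$ and $y\in B$ with
$$\sum_i\alpha_0(\d_\infty(x^i,y^i))\le s:=8C\log4.$$
Then $\sum_i\d_\infty^2(x^i,y^i)\le s+s^2$, so (ii) implies (iv).

Let (iv$'$) denote (iv) with $\bar\d:=\d_\infty\wedge1$ in place of $\d_\infty$. The same argument shows that (iii) implies (iv$'$), and clearly (iv) implies (iv$'$). All these implications hold for each $\xi$ separately.

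({\bf3}) It remains to show that (iv$'$) for one $\xi$ implies \eqref{hardy} for $K_\xi$ with $c=64r^2$. We restrict attention to paths $x\in\X$ with $x(0)=\xi(0)$ and extend them by $\xi$. Let $\Delta_t(x)$ be the jump at $t$ of the c\`adl\`ag function $s\mapsto D(x_s)$. By (H1),
\begin{equation}\label{jumplip}
|\Delta_t(x)-\Delta_t(y)|\le4\d_\infty(x,y).
\end{equation}
For $f\in\V$ and $0<\delta\le T$, put $f^\delta(x):=\sup_{0<t\le\delta}f(\Delta_t(x))$ if $f\ge0$, and use the infimum instead if $f\le0$. We claim that
\begin{equation}\label{small}
\int f^\delta\,\d\P_\xi=\delta\int f\,\d K_\xi+o(\delta),\qquad\delta\to0.
\end{equation}

Indeed, let $f$ vanish on $\{|z|<\vv\}$, and let $\mathcal N$ count the times $t\le\delta$ with $|\Delta_t(X)|\ge\vv$. By (H3), these times have intensity at most $nv/\vv^2$. Hence $\E\mathcal N(\mathcal N-1)=O(\delta^2)$. Now $f^\delta(X)$ differs from $\sum_{t\le\delta}f(\Delta_t(X))$ by at most $\|f\|_\infty\mathcal N(\mathcal N-1)$, and the sum has expectation $\E\int_0^\delta\int f\,\d K_{X_t}\d t$. As $f$ is continuous and $|f(z)|\le C|z|^2$, (H3) and (H4) show that $\int f\,\d K_{X_t}\to\int f\,\d K_\xi$ boundedly as $t\downarrow0$. This proves \eqref{small}.

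Take $0\le f\in C_c^\infty(\R^n\setminus\{0\})$, and put $\Phi:=f^\delta$ and $\Gamma:=|\nabla f|^\delta$. Taylor's formula, \eqref{jumplip} and the boundedness of $f$ give
\begin{equation}\label{taylor}
\Phi(y)\le\Phi(x)+4\Gamma(x)\bar\d(x,y)+C_f\,\bar\d^2(x,y).
\end{equation}
Let $s^2$ be the variance of $\Phi$ under $\P_\xi$, and suppose that $s>0$. With $S_k(x):=\sum_{i\le k}(\Phi(x^i)-\E\Phi)$ and $\vv>0$, set
$$A:=\Big\{S_k\le0,\ \sum_i\Gamma^2(x^i)\le k(\E\Gamma^2+\vv)\Big\},\qquad B:=\{S_k\ge s\sqrt k/2\}.$$
By the central limit theorem and the law of large numbers, their measures tend to $1/2$ and to a number larger than $0.3$. For large $k$, (iv$'$), \eqref{taylor} and the Cauchy--Schwarz inequality therefore give
$$s\sqrt k/2\le4r\sqrt{k(\E\Gamma^2+\vv)}+C_fr^2.$$
Letting $k\to\infty$ and then $\vv\to0$, we get $s^2\le64r^2\E\Gamma^2$. This is also true if $s=0$. By \eqref{small},
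$$s^2=\delta\int f^2\d K_\xi+o(\delta),\qquad\E\Gamma^2=\delta\int|\nabla f|^2\d K_\xi+o(\delta).$$
Thus \eqref{hardy} holds for $f$. For a function of variable sign, apply this to $\sqrt{f^2+\vv^2}-\vv$ and let $\vv\to0$.
\end{proof}

The same arguments reduce the TCIs with other costs to a condition on the jump measures.

\begin{thm}\label{general}
Assume {\rm(H1)--(H4)} and fix $T>0$.
\begin{enumerate}
\item[\rm(1)] Let $\alpha\in\A$, and let all $K_\xi$ satisfy the moment condition \eqref{cramer} with a common constant. Then all $\P_\xi$ satisfy $T_\alpha$ under $\d_\infty$ with a common constant if and only if all $K_\xi$ satisfy \eqref{infconv} with a common constant.
\item[\rm(2)] If $g$ is bounded, then all $\P_\xi$ satisfy $T_{\alpha_1}$ under $\d_\infty$ with a common constant if and only if Theorem \ref{main}\,{\rm(i)} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency in (1) is step ({\bf1}) of the preceding proof, with $\alpha$ in place of $\alpha_0$. Conversely, let $\P_\xi\in T_\alpha(C)$, and let $(\varphi,\psi)$ be admissible in \eqref{infconv} with $a=32C$. The pairs $(\varphi\vee0,\psi\vee0)$ and $(\varphi\wedge0,\psi\wedge0)$ are also admissible, and the inequalities for them add up to the one for $(\varphi,\psi)$. So we may assume that $\varphi$ and $\psi$ have the same constant sign.

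By \eqref{jumplip}, $\varphi^\delta(x)-\psi^\delta(y)\le\alpha(\d_\infty(x,y))/(2C)$. Applying the TCI to the probability measure proportional to $e^{\varphi^\delta}\P_\xi$ gives
$$\log\int e^{\varphi^\delta}\d\P_\xi\le\int\psi^\delta\d\P_\xi.$$
Since $e^{\varphi^\delta}-1=(e^\varphi-1)^\delta$, dividing by $\delta$ and using \eqref{small} proves \eqref{infconv}.

Sufficiency in (2) follows from (1) and Lemma \ref{L1}. Necessity follows from $\alpha_0\le3\alpha_1$ and Theorem \ref{main}.
\end{proof}

\begin{rem}\label{sharp}
The growth of $\alpha_1$ cannot be improved in general. Let $X$ be a square-integrable L\'evy process with L\'evy measure $K\ne0$. Choose a set $B$ with $K(B)<\infty$ and $\int_Bz\,\d K\ne0$, and multiply the jump intensity on $B$ by a large number $s$. The entropy is $O(s\log s)$, while the mean of $X(T)$ moves by $T(s-1)\int_Bz\,\d K$. By Jensen's inequality, $T_\alpha$ with $\alpha\in\A$ forces $\alpha(r)=O(r\log r)$ as $r\to\infty$.
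\end{rem}

\begin{exa}\label{levy}
Let $\nu$ be a L\'evy measure on $\R^l\setminus\{0\}$ with finite second moment. Let $g(\xi,u)=\Gamma(\xi)u$ with $\Gamma:\D\to\R^{n\times l}$ bounded, and assume (H1)--(H4). If $\nu$ satisfies \eqref{hardy}, then every $K_\xi$ does, with constant $c\sup\|\Gamma\|^2$. If $l=n$ and some $\Gamma(\xi)$ is invertible, then \eqref{hardy} for $\nu$ is also necessary for (i).

Let $\mu$ be a measure on $(0,\infty)$, and let $k$ be the density of its absolutely continuous part. By Muckenhoupt's theorem \cite{Mu}, its Hardy constant lies between $B(\mu)$ and $4B(\mu)$, where
$$B(\mu):=\sup_{r>0}\ \mu([r,\infty))\int_0^r\frac{\d s}{k(s)},\qquad0\cdot\infty:=0.$$
For $l=1$, the criterion is thus the finiteness of $B$ on both half-lines. For any $l$, if $\nu$ is a mixture of measures $\mu_e$ on the rays $\R_+e$, then \eqref{hardy} holds with $c=4\sup_eB(\mu_e)$. This decides the following cases.
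\begin{enumerate}
\item[(a)] If $e^{\beta r}k(r)$ is nonincreasing for some $\beta>0$, then $B(k\,\d r)\le\beta^{-2}$. So $T_{\alpha_0}$ holds for the radial densities $r^{-1-p}e^{-\beta r}$, $-1\le p<2$, with any finite spectral measure. These include tempered stable noise, gamma noise and exponential jumps.
\item[(b)] If $k$ is nonincreasing and vanishes beyond $R$, then $B(k\,\d r)\le R^2/4$. So $T_{\alpha_1}$ holds for truncated stable noise.
\item[(c)] If $\nu\ne0$ vanishes near the origin, as for Poisson noise, then \eqref{hardy} fails.
\item[(d)] The standard Gaussian measure satisfies \eqref{hardy} for $l=1$. For $l\ge2$, no $\nu\ne0$ with a bounded density near $0$ does. Indeed, a point has zero capacity, so there are test functions $f_j\to1$ on $\R^l\setminus\{0\}$ with $\int|\nabla f_j|^2\d\nu\to0$.
\end{enumerate}
The criterion does not involve $\sigma$. When it fails, adding a Brownian component does not restore the TCI.
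\end{exa}

\section{TCIs for Dissipative Neutral Functional SDEs with Jumps}

We now look for constants independent of $T$. We use the jump version of the assumptions of \cite[Theorem 2.1]{BY}, with discrete delays allowed. Let $w_1,w_2,w_3$ be probability measures on $[-\tau,0]$, and write $\|\xi\|_{w_i}$ for the seminorm of $L^2(w_i)$.
\begin{enumerate}
\item[(H5)] There are $\lambda_1>\lambda_2\ge0$ and $\lambda_3>0$ such that, for $\xi,\eta\in\D$,
\begin{gather*}
|G(\xi)-G(\eta)|\le\kappa\|\xi-\eta\|_{w_1},\qquad\Sigma(\xi,\eta)\le\lambda_3\|\xi-\eta\|_{w_3}^2,\\
2\<D(\xi)-D(\eta),b(\xi)-b(\eta)\>+\Sigma(\xi,\eta)\le-\lambda_1|\xi(0)-\eta(0)|^2+\lambda_2\|\xi-\eta\|_{w_2}^2.
\end{gather*}
\end{enumerate}
In (H2) we may then take $\lambda=\lambda_2\vee\lambda_3$.

\begin{lem}\label{L5}
Assume {\rm(H1)--(H5)}. There are $\beta,C_0>0$, depending only on $\kappa,\tau,\lambda_1,\lambda_2,\lambda_3$, with the following property. Any two solutions $X,Y$ on $[s,\infty)$, driven by the same noise and with square-integrable initial segments, satisfy
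$$\E\Big(\sup_{t\ge s}e^{\beta(t-s)}|X(t)-Y(t)|^2\,\Big|\,\F_s\Big)\le C_0\|X_s-Y_s\|_\infty^2.$$
\end{lem}

\begin{proof}
Take $s=0$ and write $\E_0$ for the conditional expectation. Put $Z:=X-Y$, $M(t):=D(X_t)-D(Y_t)$ and $V(t):=\E_0\int_0^te^{\beta r}|Z(r)|^2\d r$. By Fubini's theorem,
\begin{equation}\label{fub}
\E_0\int_0^te^{\beta r}\|Z_r\|_{w_i}^2\d r\le e^{\beta\tau}(\tau\|Z_0\|_\infty^2+V(t)).
\end{equation}
Also $|M(t)|^2\le2|Z(t)|^2+2\|Z_t\|_{w_1}^2$. It\^o's formula and (H5) therefore give
$$0\le e^{\beta t}\E_0|M(t)|^2\le C\|Z_0\|_\infty^2-\big\{\lambda_1-\lambda_2e^{\beta\tau}-2\beta(1+e^{\beta\tau})\big\}V(t).$$
Choose $\beta>0$ so small that the expression in braces is positive and $\kappa e^{\beta\tau/2}<1$. Then $V(\infty)\le C\|Z_0\|_\infty^2$.

Apply Lemma \ref{L3} with $\alpha(r)=r^2$ to $e^{\beta t/2}M(t)$, multiplied by the indicator of an arbitrary event in $\F_0$. Here $q=0$ and $\vartheta=e^{\beta t}(\beta|M|^2+\lambda_2\|Z_t\|_{w_2}^2)$. By \eqref{fub}, we obtain $\E_0\sup_te^{\beta t}|M(t)|^2\le C\|Z_0\|_\infty^2$. The assertion now follows from
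$$e^{\beta t/2}|Z(t)|\le e^{\beta t/2}|M(t)|+\kappa e^{\beta\tau/2}\sup_{-\tau\le r\le t}e^{\beta r/2}|Z(r)|.$$
\end{proof}

For an integer $T$ and $\alpha\in\A$, define
$$c_{\alpha,T}(x,y):=\sum_{k=0}^{T-1}\alpha\Big(\sup_{k\le t\le k+1}|x(t)-y(t)|\Big),\qquad x,y\in\X.$$
For $\alpha(r)=r^2$ this is the square of the metric $\d_{\infty,1}$ of \cite{WZ,BY}. It always dominates $\alpha(\d_\infty)$.

\begin{thm}\label{uniform}
Assume {\rm(H1)--(H5)}. Let $\alpha\in\A$, and let all $K_\xi$ satisfy \eqref{infconv} and \eqref{cramer} with the same $a$. Then, for all integers $T\ge1$, all $\xi\in\D$ and all probability measures $\Q$ on $\X$,
\begin{equation}\label{unif}
\inf_{\pi\in\mathscr C(\Q,\P_\xi)}\int c_{\alpha,T}\,\d\pi\le2C\,\H(\Q|\P_\xi),
\end{equation}
where $C$ depends only on $\kappa,\tau,\lambda_1,\lambda_2,\lambda_3,v,a$.

In particular, under {\rm(H1)--(H5)}, inequality \eqref{unif} for $\alpha=\alpha_0$, with $C$ independent of $T$ and $\xi$, is equivalent to Theorem \ref{main}\,{\rm(i)}. If $g$ is bounded, the same is true for $\alpha=\alpha_1$.
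\end{thm}

\begin{proof}
The cost is lower semicontinuous in the topology used for Theorem \ref{main}. So we may again assume that $\Q=F\P_\xi$ with $F$ and $1/F$ bounded. Choose an integer $L\ge\tau$ with $C_0e^{-\beta(L-\tau)}\le1/16$. Regarding $F$ as a function of a longer path does not change the entropy, so we may assume that $L$ divides $T$.

Take $X$ from Lemma \ref{L2}, and let $Y$ solve \eqref{sde} driven by $(W',N')$, with $Y_0=\xi$. For $0\le j<T/L$, let $\mathcal E_j$ be the contribution of $(jL,(j+1)L]$ to the left-hand side of \eqref{budget}. Let $X^{(j)}$ solve \eqref{sde} on $[jL,(j+1)L]$, driven by $(W',N')$ and starting from the segment $X_{jL}$. Write $|\cdot|_j$ for the uniform norm on this interval. Lemma \ref{L4} gives
$$\E\alpha(|X-X^{(j)}|_j)\le C\mathcal E_j.$$

Put $a_j:=\E\alpha(\|X_{jL}-Y_{jL}\|_\infty)$. Apply Lemma \ref{L5} to $X^{(j)}$ and $Y$, and then the conditional Jensen inequality to the concave function $\alpha(\sqrt r)$. This yields
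$$\E\alpha(\|X^{(j)}_{(j+1)L}-Y_{(j+1)L}\|_\infty)\le\E\alpha(\tfrac14\|X_{jL}-Y_{jL}\|_\infty)\le\tfrac14a_j,$$
and in the same way $\E\alpha(|X^{(j)}-Y|_j)\le Ca_j$. Hence
$$a_{j+1}\le C\mathcal E_j+\tfrac12a_j,\qquad\E\alpha(|X-Y|_j)\le C(\mathcal E_j+a_j).$$
Since $a_0=0$ and each block consists of $L$ unit intervals, summation gives
\begin{equation}\label{blocks}
\E c_{\alpha,T}(X,Y)\le C\sum_j\mathcal E_j\le C(\H(\Q|\P_\xi)+\delta).
\end{equation}
Letting $\delta\to0$ proves \eqref{unif}. The last assertions follow from Lemma \ref{L1} and from Theorems \ref{main} and \ref{general} with $T=1$.
\end{proof}

\begin{rem}
For $g=0$ we may take $\alpha(r)=r^2$. Then \eqref{unif} is $T_2$ under $\d_{\infty,1}$ with a constant independent of $T$. Thus the dependence on the horizon discussed in \cite[Remark 2.3]{BY} is not forced by the memory.
\end{rem}

Dissipativity alone does not give $T_2$ when jumps are present. For the L\'evy-driven Ornstein--Uhlenbeck process, the argument of Remark \ref{sharp} rules it out even under
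$$\d_{L^2}(x,y):=\Big(\int_0^T|x(t)-y(t)|^2\d t\Big)^{1/2}.$$
The obstruction disappears when the damping is at least quadratic, in the following sense.
\begin{enumerate}
\item[(H6)] There are $\lambda_4>0$ and $\lambda_5\ge0$ such that, for $\xi,\eta\in\D$ and $z=D(\xi)-D(\eta)$,
$$\<z,b(\xi)-b(\eta)\>\le-\lambda_4|z|^3+\lambda_5|z|\,\|\xi-\eta\|_\infty.$$
\end{enumerate}

\begin{thm}\label{T2}
Assume {\rm(H1)--(H6)}, and let all $K_\xi$ satisfy \eqref{hardy} with the same $c$. Then $\P_\xi\in T_2(C)$ under $\d_{L^2}$, with $C$ independent of $T>0$ and of $\xi\in\D$.
\end{thm}

\begin{proof}
The metric $\d_{L^2}$ is continuous in the Skorokhod topology and increases with $T$. So we may make the reductions of the preceding proof and use its coupling, with $\alpha=\alpha_0$. Put $Z:=X-Y$ and $\mathcal H:=\H(\Q|\P_\xi)+\delta$. By \eqref{blocks},
\begin{equation}\label{seg}
\E\int_0^T\alpha_0(\|Z_t\|_\infty)\d t\le(\tau+2)\,\E c_{\alpha_0,T}(X,Y)\le C\mathcal H.
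\end{equation}
Let $M$ and $I$ be as in \eqref{diff}. By (H2) and (H3), $\Sigma(X_t,Y_t)\le\min\{\lambda\|Z_t\|_\infty^2,4nv\}$. Hence \eqref{seg} gives $\E[I](T)\le C\mathcal H$, where $C$ may now depend on $n$.

The function $u(x):=\sqrt{1+|x|^2}$ satisfies $|\nabla u(x)|\le|x|\wedge1$, and its Hessian is at most the identity. Therefore
$$u(x+y)-u(x)-\<\nabla u(x),y\>\le\min\{|y|^2/2,2|y|\}\le2\alpha_0(|y|).$$
Apply It\^o's formula to $u(M)$, and use (H6) and $u(M(T))\ge u(M(0))=1$. We obtain
\begin{align*}
\lambda_4\E\int_0^T\frac{|M|^3}{u(M)}\d t&\le\E\int_0^T(|M|\wedge1)(\lambda_5\|Z_t\|_\infty+|q|)\d t\\
&\quad+4\E[I](T)+4\E\sum_{t\le T}\alpha_0(|\Delta J(t)|).
\end{align*}
Now $(r\wedge1)s\le\alpha_0(r)+\alpha_0(s)$ and $|M(t)|\le2\|Z_t\|_\infty$. So \eqref{budget} and \eqref{seg} bound the right-hand side by $C\mathcal H$. Since $|M|^2\le\alpha_0(|M|)+\sqrt2|M|^3/u(M)$, it follows that $\E\int_0^T|M|^2\d t\le C\mathcal H$.

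Finally, (H5), $Z_0=0$ and Fubini's theorem give $\|Z\|_{L^2[0,T]}\le\|M\|_{L^2[0,T]}+\kappa\|Z\|_{L^2[0,T]}$. Thus $\E\d_{L^2}^2(X,Y)\le C\mathcal H$, and we let $\delta\to0$.
\end{proof}

\begin{exa}
Let $L$ be a centred pure-jump L\'evy process on $\R$ with L\'evy measure $|u|^{-1-p}e^{-|u|}\d u$, $0\le p<2$, and put $v_0:=\E L(1)^2$. Let $\gamma:\R\to\R$ be bounded, with Lipschitz constant $l$. For $\kappa\in(0,1)$ and $\mu>0$, consider the neutral Ginzburg--Landau equation
$$\d[X(t)-\kappa X(t-\tau)]=-\big\{\mu X(t)+(X(t)-\kappa X(t-\tau))^3\big\}\d t+\gamma(X(t-\tau))\d L(t).$$
Conditions (H1)--(H4) hold, and the uniform Hardy inequality follows from Example \ref{levy}(a). If $2\mu(1-\kappa)>v_0l^2$, then (H5) holds with $w_i=\delta_{-\tau}$, $\lambda_1=\mu(2-\kappa)$ and $\lambda_2=\mu\kappa+v_0l^2$. Since
$$4(x-y)(x^3-y^3)\ge|x-y|^4\ge|x-y|^3-|x-y|^2,$$
(H6) holds with $\lambda_4=1/4$ and $\lambda_5=\mu+1/2$. Hence, for $2\mu(1-\kappa)>v_0l^2$, the law of the solution satisfies $T_2(C)$ under $\d_{L^2}$ with $C$ independent of $T$. The noise here has unbounded jumps and no Gaussian part.
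\end{exa}

\begin{rem}
By Jensen's inequality, each of our TCIs implies a $W_1H$ inequality. The $W_1H$ inequalities of \cite{W10,Ma} do not need \eqref{hardy}, and they remain available for Poisson noise. Theorem \ref{main} identifies the extra condition needed for dimension-free concentration under the uniform metric. For the weaker metric $\d_{L^2}$, we have proved only sufficiency of the Hardy inequality.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{BWY} J. Bao, F.-Y. Wang, C. Yuan, Transportation cost inequalities for neutral functional stochastic equations, arXiv:1205.2184.
\bibitem{BY} J. Bao, C. Yuan, Transportation cost inequalities for neutral functional SDEs, arXiv:1201.1474.
\bibitem{BLim} E. Bayraktar, F. R. Lim, Adapted transport inequalities in continuous time, arXiv:2611.21815.
\bibitem{BS} M. Beiglb\"ock, P. Siorpaes, Pathwise versions of the Burkholder--Davis--Gundy inequality, Bernoulli 21 (2015).
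\bibitem{BGL} S. Bobkov, I. Gentil, M. Ledoux, Hypercontractivity of Hamilton--Jacobi equations, J. Math. Pures Appl. 80 (2001).
\bibitem{BL} S. Bobkov, M. Ledoux, Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution, Probab. Theory Related Fields 107 (1997).
\bibitem{DHS} L. Dello Schiavo, R. Herry, K. Suzuki, Wasserstein geometry and Ricci curvature bounds for Poisson spaces, J. \'Ec. polytech. Math. 11 (2024).
\bibitem{DGW} H. Djellout, A. Guillin, L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, Ann. Probab. 32 (2004).
\bibitem{EHS} M. Erbar, M. Huesmann, H. Stange, Non-local transport geometry for Papangelou point processes, arXiv:2611.22924.
\bibitem{Ev} L. C. Evans, Partial Differential Equations, 2nd ed., Amer. Math. Soc., 2010.
\bibitem{FU} D. Feyel, A. S. \"Ust\"unel, Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space, Probab. Theory Related Fields 128 (2004).
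\bibitem{FG} A. Figalli, N. Gigli, A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions, J. Math. Pures Appl. 94 (2010).
\bibitem{G09} N. Gozlan, A characterization of dimension free concentration in terms of transportation inequalities, Ann. Probab. 37 (2009).
\bibitem{GHP} N. Gozlan, R. Herry, G. Peccati, Transport inequalities for random point measures, J. Funct. Anal. 281 (2021).
\bibitem{GL} N. Gozlan, C. L\'eonard, Transport inequalities. A survey, Markov Process. Related Fields 16 (2010).
\bibitem{GRS} N. Gozlan, C. Roberto, P.-M. Samson, From dimension free concentration to the Poincar\'e inequality, Calc. Var. Partial Differential Equations 52 (2015).
\bibitem{GMS} N. Guillen, C. Mou, A. \'Swi\k{e}ch, Coupling L\'evy measures and comparison principles for viscosity solutions, Trans. Amer. Math. Soc. 372 (2019).
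\bibitem{IW} N. Ikeda, S. Watanabe, Stochastic Differential Equations and Diffusion Processes, 2nd ed., North-Holland, 1989.
\bibitem{JS} J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.
\bibitem{Kal} O. Kallenberg, Random Measures, Theory and Applications, Springer, 2017.
\bibitem{Kec} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
\bibitem{Kol} V. N. Kolokoltsov, The L\'evy--Khintchine type operators with variable Lipschitz continuous coefficients generate linear or nonlinear Markov processes and semigroups, Probab. Theory Related Fields 151 (2011).
\bibitem{LLP} E. Lenglart, D. L\'epingle, M. Pratelli, Pr\'esentation unifi\'ee de certaines in\'egalit\'es de la th\'eorie des martingales, S\'eminaire de Probabilit\'es XIV, Springer, 1980.
\bibitem{Ma} Y. Ma, Transportation inequalities for stochastic differential equations with jumps, Stochastic Process. Appl. 120 (2010).
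\bibitem{Maj} M. B. Majka, Transportation inequalities for non-globally dissipative SDEs with jumps via Malliavin calculus and coupling, Ann. Inst. Henri Poincar\'e Probab. Stat. 55 (2019).
\bibitem{Mu} B. Muckenhoupt, Hardy's inequality with weights, Studia Math. 44 (1972).
\bibitem{P} S. Pal, Concentration for multidimensional diffusions and their boundary local times, Probab. Theory Related Fields 154 (2012).
\bibitem{SY} J. Shao, C. Yuan, Transportation-cost inequalities for diffusions with jumps and its application to regime-switching processes, J. Math. Anal. Appl. 425 (2015).
\bibitem{T96} M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996).
\bibitem{U} A. S. \"Ust\"unel, Transportation cost inequalities for diffusions under uniform distance, arXiv:1009.5251.
\bibitem{V} C. Villani, Optimal Transport: Old and New, Springer, 2009.
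\bibitem{W10} L. Wu, Transportation inequalities for stochastic differential equations of pure jumps, Ann. Inst. Henri Poincar\'e Probab. Stat. 46 (2010).
\bibitem{WZ} L. Wu, Z. Zhang, Talagrand's $T_2$-transportation inequality w.r.t. a uniform metric for diffusions, Acta Math. Appl. Sin. Engl. Ser. 20 (2004).
\end{thebibliography}

\end{document}
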